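# Binary Log-Linear Learning with Stochastic Links in Large Networks: A Sharp Law for the Loss per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much potential binary log-linear learning can lose to packet drops when the number of agents is unrestricted. We consider potential games on $\mathbb Z^D$, $D\ge2$, with bounded utility differences, action sets and interaction range. Links are present independently with probability $p_c\in(\frac12,1)$, the temperature is $\tau$, and $m=\tau\ln\frac{p_c}{1-p_c}$. The long-run loss per agent is at most of order $\min\{1,\tau+m^{-1/(D-1)}\}$, whatever an agent does when a packet is lost. Once the range and the number of actions exceed certain constants, we prove a matching worst-case lower bound. It holds for every memoryless local way of evaluating utilities from partial information, and also when agents reuse the last actions they received. On general graphs of a sufficiently large constant degree, the worst-case loss stays above a constant even when $m$ is exponentially large in $1/\tau$.

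## I. Introduction

Log-linear learning [1] lets a team of agents maximize the potential of a game through local decisions. Its binary version (BLLL) does so even when the current action constrains the next one [2]. Both assume that an agent knows what its neighbors are playing.

Muralidharan, Yan and Mostofi [3] replaced this assumption with packet-dropping links. They wrote the probability of connectivity as $p_c=1/(1+e^{-m/\tau})$. They showed that if $m$ is at least the largest resistance of a transition, then the potential maximizers of a fixed game reach any target probability below one as $\tau\to0$. Two questions remain. First, their connectivity threshold depends on the game in an unspecified way, so it does not say what links a large team needs. Second, they leave open whether an agent should ignore the neighbors it misses or assume their last communicated actions.

Later work addresses related problems. Brown, Borowski and Marden [4] show that one permanent failure can ruin log-linear learning, under a broad class of substitute utilities. The perturbation bounds of Maddux, Ouhamma and Kamgarpour [5] deteriorate exponentially with the number of agents. Akyol and Vasconcelos [6] analyze coordination games over noisy links at high temperature or with repeated channel uses. Lin, Smith and Zhao [7] give perturbation bounds for Gibbs samplers under strong spatial mixing, which can fail at the low temperatures used for optimization.

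This paper answers both questions in the worst-case sense. For local games on $\mathbb Z^D$ with $D\ge2$, and with large enough constant range and action sets, the worst-case loss of potential per agent is
$$\Theta\big(\min\{1,\ \tau+m^{-1/(D-1)}\}\big).\tag{1}$$
This holds for every memoryless local rule and for the rule that keeps the last received actions (Theorem 2). In the lower bound, the designer chooses the rule and all links are independent and identical. Only the game is adversarial. Theorem 3 treats general bounded-degree graphs.

The upper bound (Theorem 1) combines Holley's free-energy method [8], also used in [7], [9], with canonical paths as in [10]. The main contribution is the lower bound. Packet drops turn one agent into a flashing ratchet [11], a train of gears amplifies its bias exponentially, and the amplified bias holds a constant fraction of the network in a suboptimal state. Exponential amplification is known for kinetic schemes with freely chosen rates [12]. Here it has to be built from bounded local utilities and survive the agents' own exploration.

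## II. Problem Setup

### A. Local Potential Games

There are $n$ agents. Their action sets $\mathcal A_i$ are subsets of a common alphabet of size $A\ge2$, and $\mathcal A=\prod_i\mathcal A_i$. The agents are the vertices of an interaction graph. The utility $U_i$ is a function of the actions of $i$ and its neighbors, defined on the whole alphabet. There is a potential $\phi$ such that, on $\mathcal A$,
$$U_i(a_i',a_{-i})-U_i(a)=\phi(a_i',a_{-i})-\phi(a)\in[-1,1].$$
We write $\phi^*=\max\phi$.

**Definition 1.** The class $\mathscr G_D(r,A)$ consists of these games, of any size, in which the agents occupy distinct points of $\mathbb Z^D$ and neighbors are within sup-distance $r$.

### B. Binary Log-Linear Learning

Each agent has nonempty constrained action sets $\mathcal A_i^{\rm cons}(a_i)$. As in [2], [3], they are reachable and reversible, meaning that they define a connected undirected graph on $\mathcal A_i$. Put $\beta=1/\tau$. In each iteration, a uniformly chosen agent $i$ draws $\hat a_i$ uniformly from $\mathcal A_i^{\rm cons}(a_i)$ and adopts it with probability
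$$\frac{e^{\beta U_i(\hat a_i,a_{-i})}}{e^{\beta U_i(a)}+e^{\beta U_i(\hat a_i,a_{-i})}}.\tag{2}$$
Let $P_i$ be the kernel of this update and $P=\frac1n\sum_iP_i$. Each $P_i$ is reversible for
$$\pi(a)\propto e^{\beta\phi(a)}\prod_i|\mathcal A_i^{\rm cons}(a_i)|.$$
We use the Dirichlet forms
$$\mathcal E_i(g)=\tfrac12\sum_{x,y}\pi(x)P_i(x,y)(g(x)-g(y))^2,\qquad \mathcal E=\tfrac1n\sum_i\mathcal E_i.$$

### C. Stochastic Communication Links

At the start of each iteration, every link fails independently with probability
$$q=1-p_c=\frac1{1+e^{m/\tau}},\qquad m>0.$$
A selected agent that hears all its neighbors follows (2). A *rule* specifies what it does otherwise.

**Definition 2 (Memoryless rule).** The agent applies (2) to a substitute utility $U_i(\cdot\mid\mathcal I_{c,i})$, where $\mathcal I_{c,i}$ is the set of neighbors heard. The substitute is a function of the action being evaluated and of the actions heard. It may be chosen in any way from $U_i$, the agent's own action sets, $\tau$ and $p_c$. It may not depend on the utilities or action sets of other agents.

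**Definition 3 (Hold rule).** In every iteration, every agent records the actions it hears. The selected agent applies (2) to its most recent records.

Ignoring unheard neighbors is a memoryless rule, as is minimizing, maximizing or averaging over the alphabet. Under either definition, the process, including any records, is a finite Markov chain with one recurrent class. Let $\mu$ be the stationary law of the action profile. The *loss per agent* is $(\phi^*-\mathbb E_\mu\phi)/n$, which is at most 1.

## III. Impact of Stochastic Communication Links on Large Networks

We first prove a guarantee that is independent of $n$. We then construct and analyze a game that attains it.

### A. A Guarantee for Every Rule

A set of agents has *width* at most $\chi$ if it can be ordered so that, in each initial segment, at most $\chi$ agents have a neighbor in the rest of the set.

**Theorem 1.** *Partition the agents into blocks of size at most $N$ and width at most $\chi$, with at most $\delta n$ agents having a neighbor in another block. Suppose that, given the past, the selected agent and its trial action, the agent misses a neighbor with probability at most $\bar q$. In that event it may change its action arbitrarily. Then, from any initial state and for every $T$,*
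$$\frac1T\sum_{t<T}\frac{\phi^*-\mathbb E\phi(a(t))}{n}\le2\tau\ln A+2\delta+4A^2Ne^{(\chi+2)\beta}\sqrt{\Gamma\,(\bar q+n/T)},\tag{3}$$
*where $\Gamma=\beta+2\ln A$.*

*Proof.* We may assume $\bar q\le\frac12$, since otherwise the bound exceeds 1. Let $\mu_t$ be the law of $a(t)$, let $f_t=\mu_t/\pi$, and let $\mathcal F$ denote relative entropy with respect to $\pi$.

*Entropy dissipation.* We can write
$$\mu_{t+1}=\tfrac1n\sum_i\big[(1-\bar q)\mu_tP_i+\bar q\,\mu_tR_{t,i}\big],$$
where the kernel $R_{t,i}$ changes only coordinate $i$. Since $\pi(a_i\mid a_{-i})\ge e^{-\Gamma}$, the chain rule gives $\mathcal F(\mu_tR_{t,i})\le\mathcal F(\mu_t)+\Gamma$ and $\mathcal F(\mu_0)\le n\Gamma$. Reversibility, the inequality $\operatorname{Ent}f\ge\operatorname{Var}\sqrt f$, and $P_i(y,y)\ge e^{-\beta}/2$ give
$$\mathcal F(\mu_t)-\mathcal F(\mu_tP_i)=\sum_y\pi(y)\operatorname{Ent}_{P_i(y,\cdot)}f_t\ge e^{-\beta}\mathcal E_i(\sqrt{f_t}).$$
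Using the convexity of $\mathcal F$ and summing over $t$, we get
$$\frac1T\sum_{t<T}\sum_i\mathcal E_i(\sqrt{f_t})\le2e^\beta n\Gamma(\bar q+n/T).\tag{4}$$

*A Poincaré inequality in each block.* Let $\pi_B$ be $\pi$ conditioned on the actions outside a block $B$. Join $x$ to $y$ by changing the agents of $B$ in order, each along a shortest feasible path.

Suppose this path is at $z$ while agent $i$ is being changed. Let $z_0$ agree with $y$ before $i$ and with $x$ from $i$ on, and let $z'$ be the complementary splice. Expand $\phi(z_0)-\phi(x)$ and $\phi(y)-\phi(z')$ into unilateral increments. At most $\chi$ of the increments differ, each by at most 2. Since $z$ and $z_0$ differ only at $i$,
$$\pi_B(x)\pi_B(y)\le Ae^{(2\chi+1)\beta}\pi_B(z)\pi_B(z').$$
The triple $(z,z',x_i)$ determines $(x,y)$. Paths have length at most $AN$, and a feasible move has $P_i$-probability at least $e^{-\beta}/(2A)$. Cauchy–Schwarz along the paths therefore gives
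$$V_B:=\mathbb E_\pi\operatorname{Var}_{\pi_B}\sqrt{f_t}\le2A^4Ne^{(2\chi+2)\beta}\sum_{i\in B}\mathcal E_i(\sqrt{f_t}).\tag{5}$$

*Comparison with a maximizer $a^*$.* Put $g_B(a)=\phi(a_B^*,a_{-B})-\phi(a)$. Expanding into unilateral increments gives $\phi^*-\phi\le\sum_Bg_B+2\delta n$. Also $\beta g_B\le-\ln\pi_B+|B|\ln A$, so $\mathbb E_{\pi_B}g_B\le2\tau|B|\ln A$.

For a probability density $f$, the total variation distance from the reference measure is at most $(\operatorname{Var}\sqrt f)^{1/2}$. Apply this conditionally on $a_{-B}$, and use Cauchy–Schwarz and $|g_B|\le|B|$. This yields
$$\mathbb E_{\mu_t}g_B\le2\tau|B|\ln A+2|B|\sqrt{V_B}.$$
Finally, $\sum_B|B|\sqrt{V_B}\le(Nn\sum_BV_B)^{1/2}$. Averaging over $t$ and using (4) and (5) proves (3). ∎

**Remark 1.** Theorem 1 allows correlated and action-dependent links, and rules with arbitrary memory.

### B. A Game That Amplifies Packet Drops

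Fix a memoryless rule or the hold rule. We define a nonnegative energy $H$ as a sum of link energies, and put $\phi=-H$. Each agent's utility is minus the energy of its links. Utility differences will be bounded by a constant, which we rescale to 1 in Section III-D.

**1) Cells.** A *cell of order $s$* is a connected graph with $v(s)\le s^2$ vertices and degree at most $c_0$. It has $s$ left ports and $s$ right ports, and the two sets may overlap. The *label* of a coloring is a most frequent color among the ports. Ties are always broken in a fixed way. We require:

- (C1) If a coloring has $t$ bichromatic edges, at most $c_0t$ ports differ from the label.
- (C2) The vertices can be ordered so that at most $c_0s$ edges leave any initial segment.

We use two families. In each, the orders are the powers of an integer $R$.

*Cubes.* Take the grid $[\ell]^D$, with $\ell$ a power of 2 and with the two faces normal to the first axis as ports. Then $s=\ell^{D-1}$, $v(s)=\ell s$, $R=2^{D-1}$ and $c_0=2D$. The lexicographic order gives (C2). For (C1), route every port to one uniformly random vertex, correcting coordinates $1,\dots,D$ in turn. Each edge carries at most two routes in expectation. Hence some vertex differs in color from at most $2t$ ports.

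*Expanders.* Take bounded-degree graphs on $s=2^i$ vertices with edge expansion at least a constant $h_0>0$ [13], and let every vertex be a left and a right port. Summing over all color classes but the largest shows that at most $2t/h_0$ ports differ from the label. Property (C2) is immediate, and $v(s)=s$.

**2) Parameters.** Take $c_0$ to be an integer, and put
$$\Lambda=4c_0+1,\quad\kappa=\Lambda c_0+10,\quad C_1=100(\kappa+3),\quad W=16000RC_1,\quad k=\ln(1/q).$$
For $j\ge0$, let $s_j$ be the largest order not exceeding $\max\{1,\min(j,k)/(C_1\beta)\}$, and let $s=\max_js_j$. Then
$$\beta Ws_j/400\ge20\big(\kappa\beta+\min(j,k)\big).\tag{6}$$
Through Section III-C we assume, for a sufficiently large constant $C_2$, that
$$\beta\ge1,\qquad k\ge C_2\beta,\qquad\beta\ge C_2\ln k,\qquad v(s)\le\beta s.\tag{7}$$
In particular $s_0=s_1=1$, and $s$ exceeds any constant we need. The game has $n=\lceil5kWv(s)\rceil$ agents. Those not used below are isolated and have one action, and there is at least one of them.

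We write $X\lesssim Y$ if $X\le k^CY$ for a constant $C$ independent of $C_2$. By (7), each such factor $k^C$ that occurs is at most $e^{\beta/10}$.

**3) Gears.** For $j\ge1$, gear $j$ consists of $W$ cells of order $s_j$. Each vertex is an agent that chooses a color in $\mathbb Z_{10}$, without constraints. A bichromatic cell edge has energy $\Lambda$. Corresponding right ports of consecutive cells are joined by *chain links*, which have energy 1 when bichromatic.

The *angle* $\theta_j$ is a most frequent label among the cells of gear $j$. The gear is *uniform* if all its agents have the same color.

**4) The crank and the beacon.** The crank is an agent with position $p\in\mathbb Z_{40W}$ and constrained set $\{p-1,p+1\}$. It is linked to each of the $W$ agents of gear 1. If that agent plays $\vartheta$, the link has energy
$$Q(p,\vartheta)=\min\Big\{1,\ \tfrac1W\big(\operatorname{dist}(p,\,4W\vartheta+\tfrac12)-2W-\tfrac12\big)^+\Big\},$$
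where the distance is cyclic. For $|p|\le W/2$, this equals $\mathbf 1\{\vartheta\ne0\}$.

The crank's only other neighbor is the beacon, whose action is $b$. Their link has energy $S(p,b)$, given in units of $\kappa$ by

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | other |
|---|---|---|---|---|---|---|---|
| $b=0$ | 4 | 4 | 3 | 2 | 1 | 0 | 0 |
| $b=1$ | 0 | 5 | 4 | 3 | 2 | 1 | 0 |

and by $S(p,2)=S(1-p,0)$. The following three moves of $(p,b)$ are called *lifts*:
$$(0,0)\to(1,0),\qquad(1,1)\to(1,0),\qquad(1,1)\to(2,1).$$
The beacon's action set, and a number $\eta$, depend on the rule.

*Memoryless rule.* Suppose the crank hears all of gear 1 playing 0 but misses the beacon. By (2), its probabilities of accepting $0\to1$ and $1\to0$ sum to one. If the first is at least $\frac12$, give the beacon the single action 0. Otherwise give it the single action 2, and relabel $p\mapsto1-p$ and $\vartheta\mapsto-\vartheta$. This preserves $Q$ and reduces to the first case. The choice does not change the crank's utility function, so it does not change its substitutes.

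When all of gear 1 plays 0, the crank now accepts $0\to1$ with overall probability $\alpha=(1+e^{4\kappa\beta})^{-1}+\zeta$, where $q/4\le\zeta\le(W+1)q$. It accepts $1\to0$ with probability $1-\alpha$. Define
$$10\eta=4\kappa\beta+\ln\frac{\alpha}{1-\alpha}.$$

*Hold rule.* Give the beacon the action set and constrained set $\{0,1\}$, and define $10\eta=qe^{4\kappa\beta}/(8n)$.

In both cases,
$$qe^{4\kappa\beta}\lesssim\eta\lesssim qe^{4\kappa\beta},\qquad e^{-k}\le\eta\le e^{-0.99k}.\tag{8}$$

**5) Joints.** Let $K$ be the largest integer with $\eta2^K\le\beta s/15$. Then $k\le K\le2k$ and $2^K\le ke^k$. There are $2K+1$ gears, and the agents of the last one have the single action 0.

We regard the crank as gear 0. Taking $p\in\{1,\dots,40W\}$, its angle is $\theta_0=\lceil p/(4W)\rceil$, except that $\theta_0=10$ when $(p,b)=(1,1)$. The lifts are then exactly the moves that take $\theta_0$ from 10 to 1.

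Joint $j$ connects gears $j$ and $j+1$. Its *strain* is $u_j=\theta_j-\gamma_j\theta_{j+1}\bmod10\in\{0,\dots,9\}$, with the following data.

| Joint | Ratio $\gamma_j$ | Legal strains | Weight $w_j$ |
|---|---|---|---|
| $j=0$ | 1 | 0, 1 | 1 |
| train, $1\le j\le K$ | 2 | 0, 1, 2, 3 | $2^{j-1}$ |
| shaft, $K<j\le2K$ | 1 | 0, 1 | $2^K$ |

The links of joint 0 are those with energy $Q$. For $j\ge1$, put
$$V_j(u)=\begin{cases}\frac12\eta\tau w_ju,&u\text{ legal},\\ Ws_j,&\text{otherwise}.\end{cases}$$
Match the $s_j$ right port positions of gear $j$ injectively to left port positions of gear $j+1$. Link matched ports in all $W^2$ pairs of cells. A link with colors $\vartheta,\vartheta'$ has energy $V_j(\vartheta-\gamma_j\vartheta'\bmod10)/(s_jW^2)$.

We call the energy of the legal links in joints $j\ge1$ the *load*. The remaining joint energy, including $Q$, is the *penalty*. The load of joint $j$ is at most $s_j/10$. For $j\ge k$ this follows from the choice of $K$, and for $j<k$ it follows from (8). This completes the game, and $\min H=0$.

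With cubes, place the gears face to face along the first axis. Stretch that axis by a factor $W$ to separate the cells, and put the crank and the beacon beside gear 1. The game then lies in $\mathbb Z^D$, with range at most $2W$ and alphabet size $40W$.

**6) A conserved quantity.** Define
$$h=\sum_{j\ge0}w_ju_j,\qquad\Theta=\eta(h-\theta_0),\qquad\nu=\pi e^\Theta,\qquad\operatorname{ld}=\sum_{j\ge1,\ u_j\text{ legal}}V_j(u_j).$$
A move is *irregular* if it changes an angle while an adjacent joint has illegal strain before or after the move. Otherwise it is *regular*.

Suppose a regular move changes $\theta_j$ with $j\ge1$. Then $\Delta u_{j-1}+\gamma_{j-1}\Delta u_j$ is a multiple of 10 of absolute value at most 9, so it vanishes and $h$ is unchanged. A regular advance of $\theta_0$ raises $h$ by 1. Hence **a regular move leaves $\Theta$ unchanged, unless it is a lift or its reverse, which change $\Theta$ by $\pm10\eta$.**

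The *core* $\mathcal C$ is the set of profiles with uniform gears, legal strains, $b=0$ and $p=4W\theta_1$. It has $8^K$ elements. On the core, $H=\operatorname{ld}=\eta\tau h/2$. Each agent's constrained sets have constant size, so $\pi\propto e^{-\beta H}$. On $\mathcal C$, therefore, $\pi\propto e^{-\eta h/2}$, whereas $\nu$ is proportional to $e^{+\eta h/2}$ up to a factor $e^{10\eta}$. We will show that the dynamics follow $\nu$ closely enough to fill the shaft.

### C. Analysis of the Game

Let $E_j$ be the set of profiles in which $u_j$ is illegal. Let $F$ be the set in which $p=0$ and some agent of gear 1 does not play 0.

To *recolor* a cell, we give its agents a common color in the order (C2). The links of a port outside its cell have total energy at most 4. So $H$ rises by at most $(\Lambda c_0+8)s_j$ along the way.

To *turn* a gear, we recolor its cells in order with a common color. When the cells are monochrome, the energy of the adjacent joints is a sum over the cells of one function of the cell's color. The same holds for the penalty alone. Between recolorings, the chain energy exceeds its initial value by at most $s_j$. Turning a uniform gear therefore keeps $H$ at most $\kappa s_j$ above the larger of its initial and final values.

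**Lemma 1.** *There is a map $\rho:\mathcal A\to\mathcal C$ such that $d(x)=H(x)-H(\rho x)$ is nonnegative and the following hold.*

*(a) $\sum_{x:\rho x=z}e^{-\beta d(x)/4}\lesssim1$ for every $z\in\mathcal C$.*

*(b) $H\ge\operatorname{ld}+d/2$ everywhere, $d\ge Ws_j/100$ on $E_j$, and $d\ge1$ on $F$.*

*(c) $\sum_x\pi(x)(g(x)-g(\rho x))^2\le e^{k/50}\mathcal E(g)$ for every $g$.*

*Proof.* Starting from $x$, repeatedly apply the first of these steps that is applicable.

1. Recolor the first non-monochrome cell with its label. If it had $t$ bichromatic edges, $H$ falls by at least $\Lambda t-4c_0t=t$.
2. Turn the first non-uniform gear $j$ to a color that minimizes the penalty. Then $H$ falls by at least $s_j-s_j/5\ge4/5$.
3. If $(p,b)\ne(4W\theta_1,0)$, move the crank and the beacon there. This does not increase $H$.
4. Take the first illegal joint $j$. Make $u_j=0$ and preserve all other strains, by turning gears $j,j-1,\dots,1$ and then realigning the crank. Then $H$ falls by $Ws_j$.

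The steps occur in the order of their types, and type 3 occurs at most once. The descent reaches a profile $\rho x\in\mathcal C$ after $\lesssim1$ single-agent moves.

(a) A profile has at most $n^{4t}$ preimages under a step of type 1 with $t$ bichromatic edges. Indeed, it suffices to specify the cell, those edges, and the colors of at most $t+1$ components. The other types have $\lesssim1$ preimages. Weight each preimage by $e^{-\beta\cdot\text{fall}/4}$. By (7), the preimages of types 1, 2 and 4 have total weight at most $\frac12$. Summing geometric series before and after the step of type 3 proves (a). The same argument shows that the profiles whose descent includes the step from a given $\bar x$ have total $\pi$-mass $\lesssim\pi(\bar x)$.

(b) Let $x'$ be the profile after all steps of type 1. It has the same angles as $x$. Let $G$ be the sum of $s_j$ over its non-uniform gears, so that its chain energy is at least $G$.

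Compare the load of $x'$, the value $\operatorname{ld}(x)$, and $H(\rho x)$. A joint between two uniform gears of $x'$ contributes equally to all three. Hence they differ pairwise by at most $G/5$, and
$$d(x)\ge\operatorname{penalty}(x')+\tfrac45G,\qquad H(\rho x)\ge\operatorname{ld}(x)-\tfrac14d(x).$$
The second inequality gives the first claim. If $x\in E_j$, at least one hundredth of the links of joint $j$ carry their full penalty in $x'$. If $x\in F$, the penalty of $x'$ is at least 1. This gives the other two claims.

(c) During the step from $\bar x$, the energy is at most $H(\bar x)+\kappa s$. For types 1 and 2, this follows from the estimates before the lemma. For type 3, it holds because $W+5\kappa\le\kappa s$. For type 4, after gears $j,\dots,i$ have been turned, only the strains $u_j$ and $u_{i-1}$ have changed. Joint $j$ has lost energy $Ws_j$, and joint $i-1$ has gained at most $Ws_{i-1}\le Ws_j$.

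A given move lies in at most $10^{v(s)}\le e^{3\beta s}$ steps of type 1, and in $\lesssim1$ steps of the other types. For type 4, the reason is that $j$ and three strains recover $\bar x$.

Every feasible move satisfies $\pi(y)P(y,y')\ge\min(\pi(y),\pi(y'))/(20n)$. Cauchy–Schwarz along the descents, together with the last sentence of (a), now gives (c) with a constant $\lesssim e^{(\kappa+3)\beta s}\le e^{k/100}$. ∎

We turn to the dynamics with link failures. Let $J(x,y)$ be the stationary probability that two consecutive profiles are $x$ and $y$, and put $\tilde P(x,y)=J(x,y)/\mu(x)$. Then $\tilde P$ is a Markov kernel with stationary law $\mu$, even under the hold rule.

The links are independent of the past, so $|\tilde P-P|\lesssim q$. A feasible move raises $H$ by at most $5\kappa$, and by at most $\kappa$ unless it is a lift. Also $P(x,x)\ge1/n$. Hence, on the common support of $P$ and $\tilde P$,
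$$|\tilde P/P-1|\le e^{-0.99k},\qquad\text{and}\qquad|\tilde P/P-1|\lesssim\eta e^{-3\kappa\beta}\ \text{ except on lifts}.\tag{9}$$
Define
$$\omega(x,y)=\ln\frac{\pi(x)\tilde P(x,y)}{\pi(y)\tilde P(y,x)},\qquad\Sigma=\sum_{\{x,y\}}\big(\sqrt{J(x,y)}-\sqrt{J(y,x)}\big)^2.$$

**Lemma 2.** *For every function $g$,*
$$\Sigma\le\sum_{x,y}J(x,y)\big(\omega(x,y)-g(y)+g(x)\big)^2.$$

*Proof.* Write $J=J(x,y)$, $J'=J(y,x)$ and $\xi=\omega(x,y)-g(y)+g(x)$. Consider the entropy production [14],
$$\sigma=\sum_{\{x,y\}}(J-J')\ln(J/J').$$
The flow $J-J'$ is divergence free, and $\ln(J/J')-\xi$ is a gradient. Thus $\sigma=\sum(J-J')\xi$. We also have $\sigma\ge2\sum(J-J')^2/(J+J')\ge2\Sigma$. Cauchy–Schwarz then gives $\sigma\le\frac12\sum(J+J')\xi^2$. ∎

Taking $g=0$ and using (9) gives $\Sigma\lesssim e^{-1.98k}$. With $f=\mu/\pi$, a second use of (9) gives
$$\mathcal E(\sqrt f)=\sum_{\{x,y\}}\big(\sqrt{\mu(x)P(x,y)}-\sqrt{\mu(y)P(y,x)}\big)^2\lesssim e^{-1.98k}.$$
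By Lemma 1(c), every set $E$ therefore satisfies
$$\mu(E)\le2\sum_{z\in\mathcal C}\mu(z)\sum_{x\in E:\ \rho x=z}e^{-\beta d(x)}+e^{-1.9k}.\tag{10}$$

**Lemma 3.** *We have $\mu(F)\lesssim e^{-\beta/2}$ and $\sum_jw_j^2\mu(E_j)\lesssim e^{-20\kappa\beta}$.*

*Proof.* Lemma 1 and (10) give the first claim. With (6), they also give $\mu(E_j)\lesssim e^{-20(\kappa\beta+j)}+e^{-1.9k}$ for $j<k/2$, which suffices for those terms. Since $w_j\le ke^k$, it remains to show that $E=\bigcup_{j\ge k/2}E_j$ has $\mu(E)\lesssim e^{-6k}$.

Let $T=\lceil e^{k/20}\rceil$. By (9), a path of at most $T$ steps is at most twice as likely under $\tilde P$ as under $P$.

Apply Lemma 1(c) to functions that vanish on $\mathcal C$. It shows that the top eigenvalue of $P$ killed on $\mathcal C$ is at most $1-e^{-k/50}$. This kernel is self-adjoint in $L^2(\pi)$ and has nonnegative entries, so its norm obeys the same bound. From any state, $P$ therefore avoids $\mathcal C$ for $T$ steps with probability at most
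$$(\min\pi)^{-1/2}(1-e^{-k/50})^T\le e^{-10k},$$
because $\ln(1/\min\pi)\lesssim1$.

Now start from $z\in\mathcal C$, and suppose $E$ is first entered at $y$ within $T$ steps. A regular change of $\theta_j$ with $j\ge2$ preserves $\operatorname{ld}$. Before the entrance, any other change of angle has $j\le k/2+1$, so it changes $\operatorname{ld}$ by at most $3\eta\tau2^{k/2}\le e^{-k/2}$. The entrance move changes it by at most $s/5$. Hence $\operatorname{ld}(y)\ge H(z)-s$, and Lemma 1(b) gives
$$H(y)-H(z)\ge d(y)/2-s.$$
By reversibility, $P^t(z,y)\le\pi(y)/\pi(z)$. By (6), $\beta d/4\ge10k$ on $E$. Using Lemma 1(a), the probability of entering $E$ within $T$ steps is thus at most
$$Te^{\beta s}\sum_{y\in E}e^{-\beta d(y)/2}\lesssim Te^{\beta s}\,8^Ke^{-10k}\lesssim e^{-6k}.$$
A stationary $\tilde P$-chain that is in $E$ at time $T$ has either avoided $\mathcal C$ or entered $E$ after visiting $\mathcal C$. The two estimates prove the claim. ∎

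The next lemma says that the dynamics nearly satisfy detailed balance for $\nu$. From now on, put
$$\xi(x,y)=\omega(x,y)-\Theta(y)+\Theta(x),\qquad\psi=\sqrt{\mu/\nu},\qquad\varepsilon=\eta^2e^{-(4\kappa+1/2)\beta}.$$

**Lemma 4.** *We have*
$$\sum_{(x,y)\text{ regular}}\nu(x)P(x,y)(\psi(x)-\psi(y))^2\lesssim\varepsilon.$$

*Proof.* We first show that
$$\sum_{(x,y)\text{ a lift}}\mu(x)P(x,y)(\omega(x,y)-10\eta)^2\lesssim\varepsilon.\tag{11}$$

Under a memoryless rule, only the first lift exists, and it has $P(x,y)\le e^{-4\kappa\beta}$. If $x\notin F$, then $\omega=10\eta$ by the definition of $\eta$. If $x\in F$, then $|\omega|\lesssim qe^{4\kappa\beta}\lesssim\eta$. Lemma 3 gives (11).

Under the hold rule, exclude the event that some link fails in both of two consecutive iterations, which has probability $\lesssim q^2$. The selected agent then has a wrong record only if a neighbor has just moved and the link to it now fails. Up to an error of total absolute mass $\lesssim q^2$, we thus have, for $y\ne x$,
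$$J(x,y)=\mu(x)P(x,y)+q\sum_{x'}J(x',x)\big(P^{x'}(x,y)-P(x,y)\big).$$
Here $x'$ differs from $x$ at one neighbor of the moving agent, and $P^{x'}$ is computed with that neighbor's action in $x'$.

By (9) and the bound on $\Sigma$, we have $\sum_{x,x'}|J(x',x)-\mu(x)P(x,x')|\lesssim e^{-0.99k}$. Define
$$\hat P(x,y)=P(x,y)+q\sum_{x'}P(x,x')\big(P^{x'}(x,y)-P(x,y)\big).$$
Summing over moves, $\sum\mu|\tilde P-\hat P|\lesssim e^{-1.99k}$. Pointwise, $|\tilde P-\hat P|/P\lesssim e^{-0.99k}$. Therefore
$$\sum\mu(\tilde P-\hat P)^2/P\lesssim e^{-2.98k}\le\varepsilon.$$

For each of the first two lifts, the profile $x'$ with $(p,b)=(0,1)$ has $P(x,x')=P^{x'}(x,y)=1/(4n)$. It contributes $q(e^{4\kappa\beta}-1)/(8n)$ to $\hat P/P-1$. Every other $x'$ either leaves the utility difference unchanged or has $P(x,x')\le e^{-5\kappa\beta}$. Hence $\hat P/P-1=10\eta+O(q)$.

For the third lift, the only relevant $x'$ has $(p,b)=(1,0)$ and $P(x,x')\le e^{-4\kappa\beta}$. So $\hat P/P-1=O(qe^{\kappa\beta})$, and the lift itself has $P(x,y)\le e^{-5\kappa\beta}$.

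By (9), on any lift $\omega$ differs from $\tilde P/P-1$ by $\lesssim\eta e^{-3\kappa\beta}$. These estimates give (11) for the hold rule.

We next show that $\sum J\xi^2\lesssim\varepsilon$, by splitting the moves into three groups.

- On regular moves other than lifts and their reverses, $\xi=\omega$. By (9), they contribute $\lesssim\eta^2e^{-6\kappa\beta}$.
- Regular lifts contribute $\lesssim\varepsilon$ by (11). So do their reverses, because $J'\le2J+2(\sqrt J-\sqrt{J'})^2$ and $\xi^2\Sigma\lesssim e^{-3.9k}$ on these moves.
- An irregular move has an endpoint in some $E_j$ for which $|\xi|\lesssim\eta e^{\kappa\beta}w_j$. The moves with an endpoint in $E_j$ have $J$-mass at most $2\mu(E_j)$. By Lemma 3, irregular moves contribute $\lesssim\eta^2e^{-18\kappa\beta}$.

Lemma 2 with $g=\Theta$ now gives $\Sigma\lesssim\varepsilon$. On a regular move $|\xi|\le1$, so
$$\nu(x)\tilde P(x,y)(\psi(x)-\psi(y))^2=\big(\sqrt J-e^{\xi/2}\sqrt{J'}\big)^2\le2\big(\sqrt J-\sqrt{J'}\big)^2+2\xi^2J'.$$
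Summing, and using $P\le2\tilde P$, completes the proof. ∎

**Lemma 5.** *With $\mu$-probability at least $\frac12$, we have $H\ge(K-1)s/60$. Consequently $\mathbb E_\mu H/n\ge c\,s/v(s)$, where $c>0$ depends only on the family of cells.*

*Proof.* Let $z\in\mathcal C$ have a shaft joint of strain 0. Let $j=j(z)$ be the first index $j\ge1$ with $u_j$ even. Define $\iota z\in\mathcal C$ by advancing the angles $\theta_0,\dots,\theta_j$ by one.

The parities of the train strains form a $K$-bit counter, and $\iota$ increments it. On overflow, $\iota$ also raises the first zero strain in the shaft to 1. In all cases $h(\iota z)=h(z)+1$.

*A regular path from $z$ to $\iota z$.* Advance the crank by $2W$ positions. There, $Q$ vanishes for both the old and the new color of gear 1. Next turn gears $1,\dots,j$, and then advance the crank by another $2W$ positions.

The gears are turned in an order that obeys the following conditions for $1\le i<j$. If joint $i$ is a train joint with $u_i=1$, gear $i$ precedes gear $i+1$. Otherwise gear $i+1$ precedes gear $i$. These conditions orient a path, so they can all be met. The strain $u_i$ then follows one of the sequences $1,2,0$ or $3,1,2$ or $1,0,1$, and stays legal.

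Along this path, $\Theta\ge\Theta(z)$ and $H\le H(z)+\eta\tau+\max(4\kappa,\kappa s_j)$. Moreover,
$$e^{\kappa\beta s_j}\le e^{\kappa\beta+\min(j,k)/100}\le2e^{\kappa\beta}w_j.$$
Every move $(x,y)$ of the path therefore satisfies $\nu(z)/w_j\lesssim e^{4\kappa\beta}\nu(x)P(x,y)$.

A move lies on at most $2K$ of these paths. Indeed, given $j$, each current angle $\theta_i$ with $1\le i\le j$ equals $\theta_i(z)$ or $\theta_i(z)+1$. The known parities of $u_j(z),\dots,u_1(z)$ then determine $\theta_j(z),\dots,\theta_1(z)$ in turn. The paths have length $\lesssim1$, so Lemma 4 gives
$$\sum_z\frac{\nu(z)}{w_{j(z)}}\big(\psi(z)-\psi(\iota z)\big)^2\lesssim\eta^2e^{-\beta/2}.\tag{12}$$

*A full cycle of the counter.* Put $M=2^K$. Let $Z\subseteq\mathcal C$ consist of the profiles with at least two shaft joints of strain 0. For $t\le M$, the map $\iota^t$ is defined on $Z$ and is at most $K$-to-one there. It satisfies $\nu(\iota^tz)\ge\frac12e^{\eta t/2}\nu(z)$. In $M$ increments the counter takes each value once, so
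$$\sum_{t<M}w_{j(\iota^tz)}=\sum_{j=1}^K2^{K-j}2^{j-1}+2^K\le(K+1)M.$$
Cauchy–Schwarz with these weights, followed by (12), gives
$$\sum_{z\in Z}\nu(z)\big(\psi(z)-\psi(\iota^Mz)\big)^2\lesssim M^2\eta^2e^{-\beta/2}\lesssim e^{-\beta/2}.$$
Since $\eta M>\beta s/30$, we also have
$$\sum_{z\in Z}\nu(z)\psi(\iota^Mz)^2\le2Ke^{-\eta M/2}\lesssim e^{-\beta/2}.$$
Together these give $\mu(Z)=\sum_Z\nu\psi^2\lesssim e^{-\beta/2}$. By (10) and Lemma 1(a), $\mu(\rho^{-1}Z)\lesssim e^{-\beta/2}$, so this probability is less than $\frac12$.

For $x\notin\rho^{-1}Z$,
$$H(x)\ge H(\rho x)\ge(K-1)\eta\tau M/2\ge(K-1)s/60.$$
The last claim follows from $K\ge k$ and $n=\lceil5kWv(s)\rceil$. ∎

### D. The Worst-Case Loss per Agent

**Theorem 2.** *For every $D\ge2$ there are $r_0,A_0$ with the following property. Let $r\ge r_0$ and $A\ge A_0$. Then there are $c,C>0$, depending only on $D,r,A$, such that for all $\tau,m>0$, under any memoryless rule or the hold rule,*
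$$c\min\{1,\tau+m^{-\frac1{D-1}}\}\le\sup_{\mathscr G_D(r,A)}\frac{\phi^*-\mathbb E_\mu\phi}{n}\le C\min\{1,\tau+m^{-\frac1{D-1}}\}.$$
*The upper bound holds for all $r$ and $A$ and for every rule, and it already holds for the time average over any horizon $T\ge ne^{m/\tau}$.*

*Proof.* For the upper bound, we may assume that $\tau\le1$ and that $m$ is large. Tile $\mathbb Z^D$ by cubes of side
$$\ell=\big\lfloor(m/(8r+8))^{1/(D-1)}\big\rfloor.$$
Some translate of the tiling has $\delta\le2Dr/\ell$. Ordering each cube by the first coordinate gives $\chi\le(r+1)\ell^{D-1}\le m/8$. Also $N\le m^2$ and $\bar q\le(2r+1)^De^{-m/\tau}$. The last term of (3) is then
$$O\big(m^2\tau^{-1/2}e^{-(3m/8-2)/\tau}\big)=O(1/m).$$

For the lower bound we use three games.

(i) Take an isolated agent with two actions whose utilities differ by $\min(\tau,1)$. It loses at least $\min(\tau,1)/4$.

(ii) Suppose $m\le\frac12$. Take a crank moving on the path $-1,0,1,2$, together with a beacon. Let their energies be
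$$H(\cdot,0)=(1,0,1,\tfrac12),\qquad H(\cdot,1)=(1,0,0,1),\qquad H(p,2)=H(1-p,0).$$
Choose the beacon's action set as in Section III-B. From any minimizer of $H$, the process reaches $(2,0)$ within four iterations with probability at least $c'q$, for an absolute constant $c'>0$. Under a memoryless rule, one failure lets the crank move from 0 to 1, and it can then move to 2. Under the hold rule, it can follow
$$(0,1)\to(0,0)\to(1,0)\to(2,0),$$
with a failure only in the middle move.

The probability of leaving $(2,0)$ in one iteration is at most $q+e^{-1/(2\tau)}\le3q$. Stationarity gives $c'q\,\mu(H=0)\le12q\,\mu(2,0)$. Hence the loss is at least an absolute constant.

(iii) Suppose $\frac12<m\le c''\tau^{-(D-1)}$, for a small constant $c''$. Take the game built from cubes, with potential $-\lambda H$, where
$$\lambda=\min\{1/(W+5\kappa),\,1/(2C_2)\}.$$
It belongs to $\mathscr G_D(2W,40W)$. Its dynamics are those analyzed above, with $\beta=\lambda/\tau$.

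Here $m/\tau\le k\le2m/\tau$ and $s=O(m)$. If $c''$ is small enough, then $\tau$ is small and the largest cubes have side $v(s)/s=O(m^{1/(D-1)})\le\beta$, so (7) holds. Lemma 5 gives a loss of at least a constant times $m^{-1/(D-1)}$.

In the remaining case, $m>c''\tau^{-(D-1)}$, game (i) already gives the bound. ∎

**Remark 2.** For a fixed game, a memoryless rule and $m\ge1$, the result of [3] makes the loss vanish as $\tau\to0$. Theorem 2 shows that this convergence is not uniform over local games for any fixed $m$.

For a given small $q$, minimizing (1) over $\tau$ shows that the best temperature and the best worst-case loss both have order $(\ln\frac1q)^{-1/D}$. A small target loss $\delta$ is therefore guaranteed for all team sizes at a connectivity threshold that satisfies
$$\ln\frac1{1-p_{c,\rm th}}=\Theta(\delta^{-D}).$$

**Theorem 3.** *There are constants $\Delta_0,A_0$ and $c>0$ with the following property. Fix a memoryless rule or the hold rule, and let $\tau>0$ and $0<m\le e^{c/\tau}$. Then some game with degree at most $\Delta_0$ and alphabet size $A_0$ has loss per agent at least $c$. Consequently, for small $q$, the worst-case loss on such games is $\Omega(1/\ln\ln\frac1q)$ at every temperature.*

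*Proof.* Games (i) and (ii) cover the cases in which $\tau$ is bounded below or $m\le\frac12$. Otherwise, use (iii) with expander cells. If $c$ and $\tau$ are small enough, then $\ln k\le c/\tau+\ln(2/\tau)\le\beta/C_2$, so (7) holds. Since $v(s)=s$, Lemma 5 gives a constant loss.

If instead $m>e^{c/\tau}$ and $\tau\le1$, then $\ln\frac1q\ge m$ gives $\tau\ge c/\ln\ln\frac1q$. Game (i) then proves the last claim. ∎

**Remark 3.** The lower bounds concern agents that still make a log-linear choice after a failure. Suppose instead that an agent knows its neighbors and skips its turn whenever one is missed. Its transition probabilities are multiplied by a constant, so $\pi$ remains stationary and the loss is at most $2\tau\ln A$ for every $p_c>0$. No substitute utility can imitate this, because (2) makes the acceptance probabilities of a move and its reverse sum to one.

## IV. Conclusions

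We determined, up to constants, the worst-case loss of BLLL over stochastic links for local games in every dimension $D\ge2$, once the range and the action sets exceed fixed constants. The parameter $m$ of [3] governs this loss through a power law. Ignoring missing neighbors and holding their last actions have the same order of loss, and no memoryless substitute utility improves it.

The constants in the construction are large, and the hard game depends on the rule, $\tau$ and $p_c$. We have not settled whether general bounded-degree graphs admit a size-independent connectivity threshold. By Theorem 3, any such threshold would need a failure probability that is doubly exponentially small in the reciprocal of the target loss.
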